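\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheoremstyle{defi}{}{}{\slshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{defi}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Op}{\mathcal{D}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nz}[1]{\lVert#1\rVert_{\Z}}
\newcommand{\av}[1]{\langle#1\rangle}

\title{Singular Slow Feature Analysis with Dependent Sources:\\ Discreteness of the Spectrum and the Spectral Gap are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
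A diffusion operator with zero potential, $\Op g=-p^{-1}\operatorname{div}(pK\nabla g)$ on $\R^n$, may or may not have a discrete spectrum. For $n=1$, explicit conditions on $p$ and $K$ tell the two cases apart. We show that for $n\geq3$ no algorithm can do so, even if $p$ is the standard normal density and $K$ is a rational function.

From any Diophantine equation we compute a positive definite matrix $K$ of rational functions without real poles on $\R^3$, and one of polynomials on $\R^4$, with the following property. If the equation has no integer solution, the spectrum is discrete and the spectral gap is at least one. If it has a solution, the spectrum is $[0,\infty)$. We further prove that a criterion built from the coefficients by derivatives, algebraic operations and limits exists in this class only for $n=1$.

The question comes from Slow Feature Analysis (SFA), whose ideal solutions are the eigenfunctions of $\Op$. Richthofer and Wiskott \cite{RW} gave checkable criteria for open-space scenarios with independent sources and left the case of dependent sources open. Our result shows that with three dependent sources one cannot even decide whether a slowest feature exists.
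\end{abstract}

\section{Introduction}
Slow Feature Analysis (SFA) \cite{WS} extracts from a time series those instantaneous functions of the data that change most slowly. Its mathematical theory \cite{FSW,SZW} identifies them with eigenfunctions of a second order differential operator. On an unbounded state space such eigenfunctions need not exist, so one has to know whether the spectrum is discrete before the theory can be used.

For statistically independent sources the operator splits into one-dimensional Sturm-Liouville operators. For these, \cite{RW} provides criteria that can be read off from the coefficient functions. The combination of a singular setting with dependent sources is named there as a subject for future research. The goal of this work is to find out whether checkable criteria exist for that combination. In general they do not, and the obstruction appears already for normally distributed data in $\R^3$.

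We first fix the setting and recall the one result from logic on which the construction rests. Section~\ref{sec:results} discusses earlier criteria and states our results. Section~\ref{sec:tools} prepares the analytic tools, and Section~\ref{sec:arith} turns a Diophantine equation into a question about a single real number. Sections~\ref{sec:three} and~\ref{sec:four} build that question into an SFA problem. Section~\ref{sec:two} treats one and two sources.

\subsection{Recapitulation of SFA with Dependent Sources}
Let the input signal have probability density $p$ on $\R^n$, and let $K(x)=\av{\dot x\dot x^T}_{\dot x|x}$ be the matrix of conditional second moments of its velocity. We call $K$ the \textsl{dynamics}. If the coordinates are independent sources with centered velocities, $K$ is diagonal and $K_{\alpha\alpha}$ depends only on $x_\alpha$. We drop this assumption. Throughout, $p$ is the standard normal density and $\gamma=\gamma_n$ is the corresponding measure. We write $\norm{\cdot}$ for the norm of $L^2(\gamma)$.

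\begin{definition}[SFA problem with rational dynamics]\label{def:sfa}
A rational dynamics on $\R^n$ is a symmetric matrix $K$ of rational functions with nowhere vanishing denominators such that $K(x)$ is positive definite for every $x\in\R^n$. The delta value of $g\in L^2(\gamma)\cap H^1_{\mathrm{loc}}$ is
\begin{equation}
\En(g)\quad=\quad\int_{\R^n}\nabla\bar g\cdot K\nabla g\;d\gamma .
\end{equation}
The SFA operator $\Op=-p^{-1}\operatorname{div}(pK\nabla\,\cdot\,)$ is the self-adjoint operator of the closed form $\En$ on $\{g:\En(g)<\infty\}$. Its spectral gap is
\begin{equation}\label{eq:gap}
\Delta(K)\quad=\quad\inf\Big\{\En(g):\ \int g\,d\gamma=0,\ \norm{g}=1\Big\},
\end{equation}
and a minimizer is called a slowest feature. The spectrum is called discrete if $\Op$ has compact resolvent.
\end{definition}

\begin{rmk}
The form domain corresponds to the natural (Neumann) boundary condition of SFA. The Dirichlet condition gives the same operator, because $C_c^\infty$ is a form core. Indeed, bounded functions are dense by truncation. Since $K$ is polynomially bounded, standard cutoff functions at radius $R$ have delta values tending to zero as $R\to\infty$. So a bounded function can be cut off and then mollified.

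For $K=\id$ the eigenfunctions are products of Hermite polynomials and $\Delta=1$. If $\Delta=0$, there is no slowest feature, because only constants have delta value zero.
\end{rmk}

\subsection{Hilbert's Tenth Problem}
A \textsl{Diophantine equation} is an equation $P=0$, where $P$ is a polynomial in several variables with integer coefficients. By a solution we always mean a solution in integers.

\begin{thm}[Davis, Putnam, Robinson, Matiyasevich]\label{thm:mrdp}
(from \cite{Mat})

For every recursively enumerable set $U\subset\mathbb N$ there is a polynomial $P(\mu,z)$ with integer coefficients such that, for $\mu\in\mathbb N$, the equation $P(\mu,z)=0$ has a solution $z$ if and only if $\mu\in U$. In particular, no algorithm decides whether a Diophantine equation has a solution.
\end{thm}

\section{Criteria for a Discrete Spectrum and Their Limits}\label{sec:results}
In one dimension, an exact criterion for zero potential goes back to Kac and Krein \cite{KK}. Theorem~5 of \cite{RW} gives the pointwise condition
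\begin{equation}\label{eq:rw}
\Big\lvert\big(\sqrt K\,\big)'+\sqrt K\;\frac{p'}{p}\Big\rvert\;\longrightarrow\;\infty\qquad\text{at every singular endpoint},
\end{equation}
together with assumptions under which it is also necessary. In higher dimensions there are exact criteria in terms of capacities \cite{Maz}, but these involve variational problems over all compact sets. Sufficient conditions on $p$ and $K$ are given in \cite{CHS}. Polynomial coefficients are the class in which one has had most reason to expect explicit answers. Algebraic criteria are known for Schr\"odinger operators with non-negative polynomial potentials or polynomial magnetic fields \cite{Fef,HM}, and \cite{HN,Li} give criteria for $K=\id$ that apply to polynomial $\log p$.

Several negative results are known for other classes of operators. The spectral gap of quantum spin systems in the thermodynamic limit is undecidable \cite{CPW,BCLP}, and we model the form of our statement on \cite{CPW}. Limits of computation for operators that are accessed through infinitely many samples are classified in \cite{CH}. If the sine function is allowed in the coefficients, integers can be written into them directly \cite{Ric,Tac}. A Diophantine polynomial can also be evaluated on Euler operators or number operators \cite{DL,Kie}, which gives polynomial coefficients but operators of high order. Polynomial differential equations in many variables have undecidable properties as well \cite{GBC}. To our knowledge, undecidability of the gap or of discreteness has not been shown for scalar elliptic operators of second order with rational coefficients, in any dimension.

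\begin{thm}[Diophantine equations as SFA problems]\label{thm:main}
Let $n\geq3$. There is an algorithm that computes from a Diophantine equation $P=0$ a rational dynamics $K$ on $\R^n$, with coefficients in $\Q$, such that the following holds.
\begin{enumerate}
\item If $P=0$ has no solution, the spectrum of $\Op$ is discrete and $\Delta(K)\geq1$.
\item If $P=0$ has a solution, the spectrum of $\Op$ is $[0,\infty)$.
\end{enumerate}
For $n\geq4$ the entries of $K$ can be taken to be polynomials.
\end{thm}

\begin{rmk}
The operator $-\Op$ generates a reversible diffusion with invariant law $\gamma$. So exponential convergence to equilibrium in $L^2$ is undecidable for diffusions on $\R^4$ with polynomial drift and polynomial diffusion matrix, even though the equilibrium is known.

The smallest eigenvalue of our $K$ is not bounded away from zero. This cannot be avoided, since $K\geq c\,\id$ with $c>0$ gives a discrete spectrum by comparison with the Hermite case. The largest eigenvalue is unbounded, but this is a matter of coordinates. In the chart $y=x/\abs{x}^\ell$ around infinity, with $\ell$ large, the transformed $K$ and its first derivatives tend to zero as $y\to0$. In one dimension, \eqref{eq:rw} allows both kinds of behavior.
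\end{rmk}

\begin{corr}[undecidability]\label{cor:und}
For rational dynamics on $\R^3$, and for polynomial dynamics on $\R^4$, with coefficients in $\Q$:
\begin{enumerate}
\item No algorithm decides whether the spectrum is discrete, whether $\Delta>0$, or whether a slowest feature exists.
\item For every recursively enumerable $U\subset\mathbb N$ there is a family of dynamics $K^{(0)}+\mu K^{(1)}+\mu^2K^{(2)}$, $\mu\in\mathbb N$, whose spectrum is $[0,\infty)$ for $\mu\in U$ and discrete for $\mu\notin U$. So Statement~1 holds already for a fixed bound on the degrees.
\item If ZFC is consistent, there is a dynamics whose spectrum is discrete although ZFC does not prove this.
\end{enumerate}
\end{corr}

In practice SFA is run on a polynomial expansion of the input. Let $\Delta_d(K)$ be the infimum \eqref{eq:gap} taken over polynomials of degree at most $d$.

\begin{corr}[no rule for the degree of the expansion]\label{cor:deg}
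For polynomial dynamics on $\R^4$ with coefficients in $\Q$ one has $\Delta_d(K)\to\Delta(K)$ as $d\to\infty$. However, no algorithm computes from $K$ a degree $d$ with $\Delta_d(K)<\Delta(K)+1$.
\end{corr}

We derive the corollaries now and postpone the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:und}]
All three properties in Statement~1 hold in the first case of Theorem~\ref{thm:main} and fail in the second, so Theorem~\ref{thm:mrdp} applies. Statement~2 uses the form of the construction and is verified at the end of Section~\ref{sec:four}. For Statement~3, take an equation that, provably in ZFC, has a solution if and only if ZFC is inconsistent. Then apply G\"odel's second incompleteness theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deg}]
The Hermite series of a function in $C_c^\infty$ converges in the graph norm of every power of the Hermite operator. These norms control $\En$, because $x_\alpha$ and $\partial_\alpha$ are combinations of creation and annihilation operators. Hence polynomials are a form core and $\Delta_d\to\Delta$. The inequality $\Delta_d\geq1$ says that a computable rational matrix is positive semidefinite, so it is decidable. For a degree with $\Delta_d<\Delta+1$ it would separate the two cases of Theorem~\ref{thm:main}.
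\end{proof}

For two sources we do not obtain undecidability, but we can exclude every criterion of the kind \eqref{eq:rw}. Consider a fixed condition formed from $K$, $\nabla p/p$ and finitely many of their derivatives by algebraic operations, inequalities, suprema and limits. By the Tarski-Seidenberg theorem \cite{BCR}, it is a semialgebraic condition on the coefficients of $K$ once the degrees are bounded. This suggests the following notion.

\begin{definition}[elementary criterion]
Dimension $n$ admits an elementary criterion if, for every bound on the degrees of numerators and denominators, the real coefficient vectors of the rational dynamics on $\R^n$ with discrete spectrum form a semialgebraic set.
\end{definition}

\begin{thm}[elementary criteria exist only for one source]\label{thm:elem}
Dimension $n$ admits an elementary criterion if and only if $n=1$.
\end{thm}

\section{Two Tests for the Spectrum}\label{sec:tools}
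The Gaussian measure restricted to a convex set has Poincar\'e constant at most one \cite{BL}. We use two further inequalities on the line. For intervals $I\subset I'$,
\begin{align}
\int_{I'}g^2\,d\gamma_1\quad&\leq\quad\frac{3}{\gamma_1(I)}\Big(\int_{I'}g'^2\,d\gamma_1+\int_Ig^2\,d\gamma_1\Big),\label{eq:window}\\
\int_\R\theta^2g^2\,d\gamma_1\quad&\leq\quad4\int_\R g'^2\,d\gamma_1+2\int_\R g^2\,d\gamma_1 .\label{eq:moment}
\end{align}
For \eqref{eq:window}, let $\bar g$ be the mean of $g$ on $I'$ and $G=\int_{I'}g'^2d\gamma_1$. The Poincar\'e inequality gives $\int_{I'}g^2d\gamma_1\leq G+\bar g^2$ and $\bar g^2\gamma_1(I)\leq2G+2\int_Ig^2d\gamma_1$. For \eqref{eq:moment}, integrate by parts to get $\int\theta^2g^2d\gamma_1=\int(g^2+2\theta gg')\,d\gamma_1$ and use $2\theta gg'\leq\frac12\theta^2g^2+2g'^2$.

\begin{lem}[test for a discrete spectrum]\label{lem:disc}
Suppose that a rational dynamics satisfies
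\begin{equation}\label{eq:conf}
\int\abs{x}^2f^2\,d\gamma\quad\leq\quad C\,\big(\En(f)+\norm{f}^2\big)\qquad\text{for all real }f\in C_c^\infty .
\end{equation}
Then, with the ball $B=\{1+\abs{x}^2\leq2C+2\}$, every real $f$ in the form domain satisfies
\begin{equation}\label{eq:conf2}
\int(1+\abs{x}^2)f^2\,d\gamma\quad\leq\quad(2C+2)\Big(\En(f)+\int_Bf^2\,d\gamma\Big).
\end{equation}
The spectrum is discrete. If $K\geq\kappa\,\id$ on $B$ with $\kappa>0$, then $1/\Delta\leq(2C+2)(1+1/\kappa)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Add $\norm f^2$ to both sides of \eqref{eq:conf}. Outside $B$ we have $C+1\leq\frac12(1+\abs x^2)$, so that part of the right hand side can be absorbed. This gives \eqref{eq:conf2} on the core, and by Fatou's lemma on the form domain. A bounded set in the form domain therefore has uniformly small tails in $L^2(\gamma)$. By Rellich's theorem on balls it is relatively compact. Finally, apply \eqref{eq:conf2} to $f$ minus its mean on $B$, and use the Poincar\'e inequality on $B$.
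\end{proof}

Let $\varphi$ be the polar angle in the $(x_1,x_2)$ plane, and let $\Phi=x_1\partial_2-x_2\partial_1=\partial_\varphi$.

\begin{lem}[test for a point of the spectrum]\label{lem:weyl}
Suppose that $\En(f)=\En'(f)+\int\sigma\abs{\Phi f}^2d\gamma$, where $\En'$ is a non-negative form and $\sigma\geq0$ does not depend on $\varphi$. Let $\lambda\geq0$. If there are smooth $f_\nu\neq0$ in the form domain with
\begin{equation}
\En'(f_\nu)=o(\norm{f_\nu}^2),\qquad\norm{\sigma\Phi^2f_\nu+\lambda f_\nu}=o(\norm{f_\nu}),
\end{equation}
then $\lambda$ belongs to the spectrum of $\Op$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:weyl}]
This is Weyl's criterion for forms. For $g\in C_c^\infty$, apply the Cauchy-Schwarz inequality to $\En'$ and integrate the other term by parts in $\varphi$. This gives, uniformly in $g$,
\[
\abs{\En(f_\nu,g)-\lambda\av{f_\nu,g}}\quad\leq\quad o(\norm{f_\nu})\,\big(\En(g)+\norm g^2\big)^{1/2}.
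\]
If $\lambda$ were outside the spectrum, $\Op-\lambda$ would be an isomorphism from the form domain onto its dual. We would get $\norm{f_\nu}=o(\norm{f_\nu})$, which is absurd.
\end{proof}

\paragraph{Constants.} In Sections~\ref{sec:arith} to~\ref{sec:four}, the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, and the thresholds meant by ``large'', depend on $P$. Where a solution of $P=0$ is assumed, they may also depend on that solution and on $\lambda$. Everywhere else they come from the degrees and coefficients of explicitly given functions, and can be computed from $P$ without knowing whether a solution exists.

\section{Diophantine Equations in One Real Variable}\label{sec:arith}
In three dimensions we can spare only one coordinate for all the unknowns of $P$. Packing many integers into one real variable goes back to Richardson \cite{Ric}, who used nested sine functions. Our operator cannot evaluate nested expressions. It can only test whether given rational functions are simultaneously close to integers. The following lemma shows that this is enough. We write $\nz{y}$ for the distance from $y$ to $\Z$, and $\equiv$ for congruence modulo $1$.

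\begin{lem}[simultaneous approximation along a curve]\label{lem:arith}
From $P$ one can compute integers $D\geq300$ and $r_0$, Laurent polynomials $a_1,\ldots,a_k\in r^{-1}\Q[r]$ of degree at most $3D$, and integers $1\leq c_i\leq D$ with the following properties.
\begin{enumerate}
\item If $P=0$ has a solution, there are real numbers $r_\nu\to\infty$ with $\nz{a_i(r_\nu)}\lesssim r_\nu^{-c_i}$ for all $i$.
\item If some real $r\geq r_0$ satisfies $\nz{a_i(r)}\leq r^{1/4-c_i}$ for all $i$, then $P=0$ has a solution.
\end{enumerate}
\end{lem}

The unknowns will be digits of $r$ in a base $N$ that is itself close to $r$. Low powers of $r$ reveal these digits, and higher powers reveal their products.

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
\textsl{Normal form.} Introduce an unknown for each intermediate result in the evaluation of $P$. This gives an equivalent system of linear equations with integer coefficients and equations $xy=z$. Replace each of the latter by $z_1z_2+z_3z_4=0$, where four new unknowns are tied to $x,y,z,-1$ by linear equations. Complete each old unknown $x$ to a quadruple $(x,0,0,0)$ in the same way. Now the unknowns fall into $m\geq1$ disjoint quadruples, each subject to $z_1z_2+z_3z_4=0$, and all other equations are linear.

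Put $D=100\cdot3^m$ and $j_l=D+10\cdot3^l$ for $1\leq l\leq m$. Name the unknowns of the $l$th quadruple $u_{j_l-2},u_{j_l+2},u_{j_l-4},u_{j_l+4}$. Let $J$ be the set of these indices and set $u_j=0$ for $j\notin J$. The elements of $J$ are even and lie in $(D,1.2D)$. Since $3^i+3^j=2\cdot3^l$ forces $i=j=l$, two elements of $J$ can add up to $2j_l$ only if both belong to the $l$th quadruple. So the system consists of linear equations $\sum_{j\in J}\alpha_ju_j=\beta$ and the equations
\begin{equation}
v_d\;:=\;\sum_{i+j=d}u_iu_j\;=\;0\qquad\text{for }d\in S:=\{2j_1,\ldots,2j_m\}\subset(2D,2.2D].
\end{equation}

\textsl{The tests.} Put $Q=(3D)!$, $E=3D/2$ and $b_d(r)=r^d/d$. The pairs $(a_i,c_i)$ are:
\begin{itemize}
\item[(T0)] $(r/Q,\;D)$;
\item[(T1)] $(b_d,\,1)$ for $d\in J$, and $(b_d,\,2)$ for all other integers $D\leq d\leq E$;
\item[(T2)] $\big(\sum_j\alpha_jb_j-\beta/r,\;2\big)$ for each linear equation;
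\item[(T3)] $(2b_d,\,3)$ and $(2b_{d+1},\,2)$ for $d\in S$.
\end{itemize}
Let $N$ be a large multiple of $Q$ and $r=N+\varepsilon$ with $\abs\varepsilon\lesssim N^{1/4-D}$. For $D\leq d\leq2.2D+1$ the number $N^d/d$ is an integer, and the binomial theorem gives
\begin{equation}\label{eq:binom}
b_d(r)\quad\equiv\quad N^{d-1}\varepsilon\;+\;\tfrac{d-1}{2}N^{d-2}\varepsilon^2\;+\;O(N^{-5}).
\end{equation}
For $d\leq E$ the term with $\varepsilon^2$ is $O(N^{-5})$ as well.

\textsl{Proof of Statement 1.} Given a solution $u$, take $\varepsilon=\sum_ju_jN^{-j}$ and let $N$ run through the multiples of $Q$. The bound for (T0) is clear. For $D\leq d\leq E$, \eqref{eq:binom} gives $b_d(r)\equiv u_d/N+O(N^{-2})$. Together with $1/r=1/N+O(N^{-2})$, this proves the bounds for (T1) and (T2).

Let $d\in S$. Then $N^{d-1}\varepsilon$ and $N^d\varepsilon$ are integers. We have $v_d=0$ by assumption and $v_{d-1}=0$ by parity. From $\varepsilon^2=\sum_jv_jN^{-j}$ we get $N^{d-2}\varepsilon^2\equiv O(N^{-3})$ and $N^{d-1}\varepsilon^2\equiv O(N^{-2})$. By \eqref{eq:binom}, this proves the bounds for (T3).

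\textsl{Proof of Statement 2.} Let $r$ be large. By (T0) we have $r=N+\varepsilon$ as above. For $D\leq d\leq E$ let $y_d\in[-\frac12,\frac12)$ satisfy $y_d\equiv N^{d-1}\varepsilon$. Note that $y_D=N^{D-1}\varepsilon$. By (T1) and \eqref{eq:binom},
\[
\abs{y_d}\lesssim N^{-3/4}\quad\text{for }d\in J,\qquad\abs{y_d}\lesssim N^{-7/4}\quad\text{for }d\notin J.
\]
The numbers $u_d:=Ny_d-y_{d+1}$, $D\leq d<E$, are integers of size $O(N^{1/4})$. For $d\notin J$ they are $O(N^{-3/4})$, hence zero. We show that they solve the system.

Since $y_j=u_j/N+O(N^{-7/4})$, the function in (T2) is congruent to
\[
\frac1N\Big(\sum_j\alpha_ju_j-\beta\Big)+O(N^{-7/4}).
\]
This number is $O(N^{-3/4})$, so its absolute value is its distance to $\Z$. By (T2), the integer $\sum_j\alpha_ju_j-\beta$ is $O(N^{-3/4})$, hence zero.

Now let $d\in S$. By \eqref{eq:binom},
\[
2b_{d+1}(r)-N\cdot2b_d(r)\quad\equiv\quad N^{d-1}\varepsilon^2+O(N^{-4}),
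\]
so (T3) gives $\nz{N^{d-1}\varepsilon^2}\lesssim N^{-7/4}$. Put $\varepsilon_0=\sum_ju_jN^{-j}$. This sum telescopes to $\varepsilon-N^{1-E}y_E$. Therefore $\abs{\varepsilon^2-\varepsilon_0^2}\lesssim N^{1/2-2.5D}$. Since $d\leq2.2D$ and all $v_j$ are $O(N^{1/2})$, we obtain
\[
N^{d-1}\varepsilon^2\quad=\quad N^{d-1}\varepsilon_0^2+O(N^{-5})\quad\equiv\quad v_d/N+O(N^{-3/2}).
\]
The last expression is $O(N^{-1/2})$, so again its absolute value is its distance to $\Z$. Thus the integer $v_d$ is $O(N^{-1/2})$, hence zero.
\end{proof}

\section{Three Sources with Rational Dynamics}\label{sec:three}
The dynamics will be very fast along a family of spirals, so that a slow function is almost constant on each of them. This is the familiar reduction to first integrals of a fast motion, see e.g.\ \cite{BHN}. The spirals at radius parameter $r$ turn by the angle $\pi a_i(r)$ between the heights $0$ and $i$. At each of these heights we place a thin layer of fast radial motion with a narrow opening. A spiral that passes through all openings is nearly cut off from the rest of the space and supports slow functions. Every other spiral is drained towards the center.

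\subsection{Construction}
On $\R^3$ we use the coordinates $r=1+\frac12(x_1^2+x_2^2)$, $\varphi$ and $\theta=x_3$, and the vector field $R=x_1\partial_1+x_2\partial_2=2(r-1)\partial_r$. Take the data of Lemma~\ref{lem:arith} and add $a_0=0$, $c_0=D$. Let $L_1,\ldots,L_k\in\Q[\theta]$ be the Lagrange polynomials with $L_i(j)=\delta_{ij}$ for $j=0,\ldots,k$. Define
\begin{equation}
A(r,\theta)\quad=\quad4\sum_{i=1}^ka_i(r)\arctan L_i(\theta).
\end{equation}
Then, for $0\leq i\leq k$ and uniformly in $\theta\in\R$,
\begin{equation}\label{eq:A}
A(r,i)=\pi a_i(r),\qquad\abs{\partial_\theta A}+\abs{\partial_rA}\lesssim r^{3D}.
\end{equation}
The function $A$ is transcendental, but $\partial_\theta A$ is rational over $\Q$ and has no real poles. The same holds for the vector field
\begin{equation}
X\quad=\quad\partial_\theta+(\partial_\theta A)\,\Phi .
\end{equation}
Put $\psi=\varphi-A(r,\theta)$ modulo $2\pi$. We have $Xr=X\psi=0$ and $X\theta=1$, so the spirals are the curves on which $r$ and $\psi$ are constant. Up to a constant factor,
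\begin{equation}\label{eq:measure}
d\gamma_3\quad=\quad e^{-r}\,dr\,d\varphi\,d\gamma_1(\theta)\quad=\quad e^{-r}\,dr\,d\psi\,d\gamma_1(\theta).
\end{equation}
For an integer $M\geq17D$ define
\begin{equation}
\tau\;=\;\frac{x_2^2}{r}\sum_{i=0}^k\frac1{r^{-2c_i}+r^{6D}(\theta-i)^2},\qquad V\;=\;\Big(\frac{\tau^4}{r}\Big)^M .
\end{equation}
Note that $x_2^2/r=2(1-1/r)\sin^2\varphi$. Reading vector fields as column vectors, we set
\begin{equation}\label{eq:K}
K_0\;=\;r^MXX^T+V\,RR^T+r^{-M}\id,\qquad K\;=\;K_0+r^{-10D}\,\Phi\Phi^T .
\end{equation}
Both are rational dynamics with coefficients in $\Q$. We write $\En_0$ for the form of $K_0$.

\subsection{The Case of No Solution}
\begin{lem}[every spiral is drained]\label{lem:no}
If $P=0$ has no solution, then $K_0$ satisfies \eqref{eq:conf} with a constant that can be computed from $P$ and $M$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
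Fix a large $r_1\geq\max(r_0,2)$ and consider a spiral with $r\geq r_1$. We claim that for some $i\in\{0,\ldots,k\}$
\begin{equation}\label{eq:miss}
\nz{\psi/\pi+a_i(r)}\quad\geq\quad\tfrac12r^{1/4-c_i}.
\end{equation}
If this fails for $i=0$, then $\nz{\psi/\pi}<\frac12r^{1/4-D}$. By Statement~2 of Lemma~\ref{lem:arith}, some $i\geq1$ has $\nz{a_i(r)}>r^{1/4-c_i}$. Since $c_i\leq D$, this $i$ satisfies \eqref{eq:miss}.

Let $I$ be the interval $\abs{\theta-i}\leq r^{-4D}$. By \eqref{eq:A}, on this part of the spiral $\varphi=\psi+\pi a_i(r)+O(r^{-D})$. Hence $\abs{\sin\varphi}\gtrsim r^{1/4-c_i}$ there, while the $i$th denominator in $\tau$ is at most $2r^{-2c_i}$. So $\tau\gtrsim r^{1/2}$ and $V\gtrsim r^M$ on $I$. Moreover $\gamma_1(I)\gtrsim r^{-4D}$.

Let $f\in C_c^\infty$ vanish for $r\leq r_1$. Apply \eqref{eq:window} with $I'=\R$ on each spiral and integrate using \eqref{eq:measure}:
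\begin{equation}\label{eq:leaf}
\int r^{M-4D}f^2\,d\gamma\quad\lesssim\quad\int\big(r^M(Xf)^2+Vf^2\big)\,d\gamma .
\end{equation}
To remove the term $Vf^2$ we use a Hardy inequality at fixed $\varphi$ and $\theta$. The formula for $\tau$ shows that $\abs{\partial_rV}\lesssim V/r$ for $r\geq2$. So $\partial_r(Ve^{-r})\leq-\frac12Ve^{-r}$ for $r\geq r_1$, and
\[
\tfrac12\int f^2Ve^{-r}dr\quad\leq\quad-\int f^2\,\partial_r(Ve^{-r})\,dr\quad=\quad2\int f\,\partial_rf\;Ve^{-r}dr .
\]
By the Cauchy-Schwarz inequality, $\int Vf^2d\gamma\leq16\int V(Rf)^2d\gamma$. Now \eqref{eq:leaf} yields $\int rf^2d\gamma\lesssim\En_0(f)$.

For arbitrary $f\in C_c^\infty$, apply this to $\eta(r)f$, where the smooth function $\eta$ rises from $0$ to $1$ on $[r_1,r_1+1]$. The function $\nabla\eta\cdot K_0\nabla\eta$ is bounded, because $Xr=0$ and $\tau\leq2(k+1)r^{2D}$. Hence $\int rf^2d\gamma\lesssim\En_0(f)+\norm f^2$. Finally, \eqref{eq:moment} on each spiral gives $\int\theta^2f^2d\gamma\leq4\En_0(f)+2\norm f^2$. Since $\abs x^2\leq2r+\theta^2$, this proves \eqref{eq:conf}.
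\end{proof}

\subsection{The Case of a Solution}
Let $r_\nu$ be as in Statement~1 of Lemma~\ref{lem:arith}. Put $h_\nu=r_\nu^{-4D}$ and consider the bundle of spirals
\[
Z_\nu\quad=\quad\{\abs{r-r_\nu}\leq h_\nu,\ \abs\psi\leq h_\nu,\ \theta\in\R\}.
\]
Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. For $\lambda\geq0$ define the smooth function
\begin{equation}\label{eq:fnu}
f_\nu\quad=\quad\chi\Big(\frac{r-r_\nu}{h_\nu}\Big)\,\chi\Big(\frac{\psi}{h_\nu}\Big)\,\exp\big(\mathrm i\sqrt\lambda\,r^{5D}\psi\big),
\end{equation}
where $\psi$ is represented in $(-\pi,\pi]$. It is supported in $Z_\nu$.

\begin{lem}[slow functions on a bundle of spirals]\label{lem:yes}
If $P=0$ has a solution, then uniformly on $Z_\nu$, for large $\nu$,
\begin{equation}\label{eq:yes}
\abs{\nabla f_\nu}^2\lesssim r^{16D+2},\qquad\nabla\bar f_\nu\cdot K_0\nabla f_\nu\lesssim r^{16D+2-M},\qquad\abs{r^{-10D}\Phi^2f_\nu+\lambda f_\nu}\lesssim r^{-D}.
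\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
On $Z_\nu$ we have $\nz{a_i(r)}\lesssim r^{-c_i}+r^{3D}h_\nu\lesssim r^{-c_i}$. By \eqref{eq:A}, for every $i$ and every $\theta$,
\[
\abs{\sin\varphi}\quad\leq\quad\abs\psi+\pi\nz{a_i(r)}+\abs{A(r,\theta)-A(r,i)}\quad\lesssim\quad r^{-c_i}+r^{3D}\abs{\theta-i}.
\]
Hence $\tau\lesssim1$ and $V\lesssim r^{-M}$ on all of $Z_\nu$.

By \eqref{eq:A} again, the first derivatives of $f_\nu$ in the coordinates $(r,\varphi,\theta)$ are $O(r^{8D})$. So $\abs{\nabla f_\nu}^2+\abs{Rf_\nu}^2\lesssim r^{16D+2}$. As $f_\nu$ depends only on $r$ and $\psi$, we have $Xf_\nu=0$. This proves the first two bounds.

For the third, note that $\Phi$ acts on \eqref{eq:fnu} as $\partial_\psi$. The term of $\Phi^2f_\nu$ in which both derivatives fall on the exponential is $-\lambda r^{10D}f_\nu$. The other terms are $O(r^{9D})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n=3$]
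Take \eqref{eq:K} with $M=17D$. Suppose that $P=0$ has a solution. By \eqref{eq:measure} we have $\norm{f_\nu}^2\asymp\gamma(Z_\nu)$. So Lemma~\ref{lem:yes} verifies the assumptions of Lemma~\ref{lem:weyl}, with $\En'=\En_0$ and $\sigma=r^{-10D}$, for every $\lambda\geq0$. The spectrum is $[0,\infty)$.

Suppose that there is no solution. Since $K\geq K_0$, Lemmas~\ref{lem:no} and~\ref{lem:disc} show that the spectrum is discrete and that $\Delta\geq1/C_1$ for an integer $C_1$. This integer can be computed from $P$ in either case, because a positive lower bound for $K$ on a given ball is computable. The algorithm outputs $C_1K$. This scaling does not change a spectrum that equals $[0,\infty)$.
\end{proof}

\section{Four Sources with Polynomial Dynamics}\label{sec:four}
We remove the denominators by adding a coordinate $w$ that represents their reciprocal near a hypersurface. In this section $x$ still denotes a point of $\R^3$. The polynomial
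\[
q(x)\quad=\quad r\,\prod_{i=1}^k\big(1+L_i(\theta)^2\big)\prod_{i=0}^k\big(1+r^{6D+2c_i}(\theta-i)^2\big)\quad\geq\quad r
\]
depends neither on $\varphi$ nor on $M$. The entries of $K_0$ and the function $1/r$ belong to $\Q[x,1/q]$. Put $t=wq(x)$. Then $(x,t)$ are global coordinates on $\R^4$, and
\begin{equation}\label{eq:measure4}
d\gamma_4\quad=\quad(2\pi)^{-1/2}\,e^{-w^2/2}\,q^{-1}\,d\gamma_3(x)\,dt .
\end{equation}
The gradient in $x$ at fixed $t$ is $\hat\nabla F=\nabla_xF-(w/q)\,\partial_wF\,\nabla q$. We define a matrix $\hat K$ by its quadratic form on real gradients:
\begin{equation}\label{eq:K4}
\begin{split}
\nabla F\cdot\hat K\nabla F\quad=\quad&t^{2\ell}\Big(q\;\hat\nabla F\cdot K_0\hat\nabla F+r^{-10D}(\Phi F)^2\Big)\\
&+\big(w^{2M}+(t-1)^{2M}\big)(1+\abs x^2)\,q\,\abs{\nabla F}^2 .
\end{split}
\end{equation}
The value of $M$ is chosen below. After that, $\ell$ is chosen so large that $t^{2\ell}=w^{2\ell}q^{2\ell}$ clears all denominators. Then $\hat K$ has polynomial entries. It is positive definite, because $w$ and $t-1$ have no common zero.

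\begin{proof}[Proof of Theorem~\ref{thm:main} for $n\geq4$]
Let first $n=4$, and let $\En$ be the form of $\hat K$.

\textsl{Case of no solution.} Let $F\in C_c^\infty(\R^4)$ be real and let $\Sigma=\{\abs{t-1}\leq\frac12\}$. On $\Sigma$ we have $t^{2\ell}\geq4^{-\ell}$ and $\abs w\leq\frac32$. By \eqref{eq:measure4}, $q\,d\gamma_4\asymp d\gamma_3\,dt$ there. Lemma~\ref{lem:no} allows us to apply \eqref{eq:conf2} for $K_0$ on each slice $t=\mathrm{const}$. Integrating over $\frac12\leq t\leq\frac32$, and using that $q$ is bounded on $B$, we obtain
\begin{equation}\label{eq:slab}
\int_\Sigma(1+\abs x^2)\,q\,F^2\,d\gamma_4\quad\lesssim\quad\En(F)+\norm F^2 .
\end{equation}
For fixed $x$, consider the half lines $I'_\pm=\{w:\pm(t-1)\geq\frac14\}$. Their parts $I_\pm$ in $\Sigma$ satisfy $\gamma_1(I_\pm)\gtrsim1/q$. By \eqref{eq:window},
\[
\int_{I'_\pm}F^2\,d\gamma_1\quad\lesssim\quad q\int_{I'_\pm}(\partial_wF)^2\,d\gamma_1+q\int_{I_\pm}F^2\,d\gamma_1 .
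\]
Multiply by $1+\abs x^2$ and integrate with respect to $\gamma_3$. The first term is controlled by the second line of \eqref{eq:K4}, and the second by \eqref{eq:slab}. Since $\Sigma$ and these half lines cover $\R^4$, we get $\int\abs x^2F^2d\gamma_4\lesssim\En(F)+\norm F^2$.

The same bound holds for $\int w^2F^2d\gamma_4$. To see this, apply \eqref{eq:moment} in the variable $w$ to $\eta(w)F$, where $\eta$ is smooth, vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Then use that $\hat K\geq\id$ for $\abs w\geq1$. So \eqref{eq:conf} holds with a computable constant. Lemma~\ref{lem:disc} and a scaling as before give Statement~1.

\textsl{Case of a solution.} Put $F_\nu=f_\nu(x)\,\chi(r_\nu(t-1))$. This function is supported in $\hat Z_\nu=\{x\in Z_\nu,\ \abs{t-1}\leq1/r_\nu\}$, where $\abs w\lesssim1/r$. We have $\abs{\partial_r\log q}\lesssim1/r$. So for fixed $\theta$, the density of $\gamma_4$ in the coordinates $(r,\psi,\theta,t)$ varies on $\hat Z_\nu$ only by a bounded factor. Hence $\norm{F_\nu}^2\asymp\gamma_4(\hat Z_\nu)$.

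We apply Lemma~\ref{lem:weyl} with $\sigma=t^{2\ell}r^{-10D}$. Since $\Phi t=0$ and $t^{2\ell}=1+O(1/r)$ on $\hat Z_\nu$, the third bound in \eqref{eq:yes} gives $\abs{\sigma\Phi^2F_\nu+\lambda F_\nu}\lesssim1/r$.

Next, $\hat\nabla F_\nu=\chi(r_\nu(t-1))\nabla f_\nu$, and $w^{2M}+(t-1)^{2M}\lesssim r^{-2M}$ on $\hat Z_\nu$. By the first two bounds in \eqref{eq:yes}, the integrand of $\En'(F_\nu)$ is therefore $\lesssim r^{b-M}(1+\theta^2)^b$. Here $b$ is an integer that can be computed from $D$ and the degree of $q$, and does not depend on $M$ or $\ell$. We take it so large that also $q\lesssim r^b$ for $\abs\theta\leq1$. Then \eqref{eq:measure}, \eqref{eq:measure4} and $q\geq1$ give
\[
\int_{\hat Z_\nu}(1+\theta^2)^b\,d\gamma_4\quad\lesssim\quad\gamma_3(Z_\nu)/r_\nu\quad\lesssim\quad r_\nu^b\,\gamma_4(\hat Z_\nu).
\]
Thus $\En'(F_\nu)\lesssim r_\nu^{2b-M}\norm{F_\nu}^2$. The choice $M=17D+2b$ proves Statement~2.

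\textsl{Higher dimensions.} For $n>4$, extend the scaled matrix $\hat K$ by an identity block. The new operator is the sum of the old one and a Hermite operator in the additional variables. This preserves both statements.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:und}, Statement 2]
Take $P(\mu,z)$ from Theorem~\ref{thm:mrdp}. Treat $\mu$ as an additional unknown that is fixed by one linear equation. Then the parameter occurs only as the number $\beta$ of a single test (T2). So $X$ is an affine function of $\mu$, while $D$, $k$, $c_i$, $V$, $q$, $M$ and $\ell$ can be taken independent of $\mu$. If we omit the final scaling, both \eqref{eq:K} and \eqref{eq:K4} are quadratic in $\mu$.
\end{proof}

\section{One and Two Sources}\label{sec:two}
In the plane we use fast motion along curves that almost close up. Whether they close up to a given order is a transcendental condition, as is familiar from the Poincar\'e center problem.

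\begin{proof}[Proof of Theorem~\ref{thm:elem}]
\textsl{Case $n=1$.} A positive rational function behaves at infinity like an even power of $x$. So either $\inf K>0$ or $K\lesssim x^{-2}$. In the first case the spectrum is discrete by \eqref{eq:moment} and Lemma~\ref{lem:disc}. In the second, the functions $\chi(N(x-N))$, $N=2,3,\ldots$, have disjoint supports and bounded Rayleigh quotients, so it is not discrete. The condition $\inf K>0$ is semialgebraic.

\textsl{Case $n=2$.} Let $r$, $\varphi$, $R$, $\Phi$ be as before. For $\alpha\in\R$ and $\beta>0$ put
\[
\omega=\cos^2\varphi+\beta^2\sin^2\varphi,\qquad g_1=\frac{\omega'}{\omega},\qquad g_2=\frac\beta\omega-1,\qquad Y=\partial_\varphi+\Big(\frac{g_1}{r}+\frac{g_2}{r^2}+\frac{\alpha}{r^4}\Big)\partial_r .
\]
With $W=x_1^2+\beta^2x_2^2=\abs x^2\omega$, the vector field
\[
Y_0\;=\;W\abs x^2\,Y\;=\;W\abs x^2\,\Phi+\Big(\frac{\Phi W}{r}+\frac{\beta\abs x^2-W}{r^2}+\frac{\alpha W}{r^4}\Big)R
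\]
has no poles. So $K=r^5Y_0Y_0^T+r^{-2}\id$ is a rational dynamics whose coefficients are polynomials in $\alpha$ and $\beta$. For large $r$ it is comparable to $r^9YY^T+r^{-2}\id$.

Write $\av{\cdot}$ for the mean over $\varphi$. The substitution $\tan\tilde\varphi=\beta\tan\varphi$ gives $d\tilde\varphi=(\beta/\omega)\,d\varphi$ and $1/\omega=\cos^2\tilde\varphi+\beta^{-2}\sin^2\tilde\varphi$. So $\av{g_2}=0$, and $g_2$ has a periodic antiderivative $G_2$. Put $G_1=\log\omega$. The classical value $\av{G_1}=2\log\frac{1+\beta}2$ and the same substitution give $\av{g_2G_1}=-2\log\frac{(1+\beta)^2}{4\beta}$. Integration by parts gives $\av{g_1G_2}=-\av{g_2G_1}$. Hence
\[
c\;:=\;\av{\alpha+g_2G_1+2g_1G_2}\;=\;\alpha+2\log\frac{(1+\beta)^2}{4\beta}.
\]
Let $G_3$ be a periodic antiderivative of $c-\alpha-g_2G_1-2g_1G_2$, and put
\[
s\quad=\quad r-\frac{G_1}{r}-\frac{G_2}{r^2}-\frac{G_1^2}{2r^3}+\frac{G_3}{r^4}.
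\]
Then $Ys$ is a polynomial in $1/r$ with smooth periodic coefficients, and direct expansion gives $Ys=c\,r^{-4}+O(r^{-5})$. For large $r$ we use $(s,\varphi)$ as coordinates. In these, $Y=\partial_\varphi+(Ys)\,\partial_s$, and $\gamma$ is comparable to the measure $d\tilde\gamma=e^{-s}ds\,d\varphi$.

If $c=0$, the functions $\chi(s-N)$ have Rayleigh quotients $O(1/N)$. For even $N$ their supports are disjoint, so the spectrum is not discrete.

If $c\neq0$, the divergence of $s^5Y$ with respect to $\tilde\gamma$ is $-cs+O(1)$. For real $f\in C_c^\infty$ supported far from the origin, integration by parts gives
\[
\frac{\abs c}{2}\int sf^2\,d\tilde\gamma\;\leq\;\Big\lvert\int s^5\,Y(f^2)\,d\tilde\gamma\Big\rvert\;\leq\;2\Big(\int sf^2\,d\tilde\gamma\Big)^{1/2}\Big(\int s^9(Yf)^2\,d\tilde\gamma\Big)^{1/2}.
\]
So $\int rf^2d\gamma\lesssim\En(f)$ for such $f$, and a cutoff gives \eqref{eq:conf}. By Lemma~\ref{lem:disc} the spectrum is discrete.

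Thus discreteness fails exactly on the graph $\alpha=-2\log\frac{(1+\beta)^2}{4\beta}$. This graph is not semialgebraic, since a semialgebraic function cannot grow logarithmically \cite{BCR}.

\textsl{Case $n\geq3$.} Extend the preceding family by an identity block.
\end{proof}

\section*{Summary}
We have studied whether the checkable criteria of singular SFA theory \cite{RW} extend to dependent sources. For normally distributed data and rational dynamics we found:
\begin{itemize}
\item with one source, discreteness of the spectrum is an elementary condition on $K$;
\item with two sources, no elementary criterion exists;
\item with three or more sources, no algorithm can distinguish a discrete spectrum with gap at least one from the spectrum $[0,\infty)$;
\item with four or more sources, this remains true for polynomial dynamics.
\end{itemize}
A checkable theory of open-space scenarios with three or more dependent sources must therefore either restrict the dynamics, for instance by uniform ellipticity, or give up conditions that are both necessary and sufficient. We have not settled whether discreteness is decidable for rational dynamics on $\R^2$, or for polynomial dynamics on $\R^3$.

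\end{document}
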